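\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Two stores under uncertainty:\\
exact operation of a fixed pair is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact cost-to-go of one energy store can be carried through a scenario
tree by merging lists of slopes, and that of two co-located stores has a rigid
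geometry along a known demand path. We ask what exact operation costs when the
second store and the uncertainty are both present. Fix the stores and a convex
merit order, and let only the net demand be random, with at most two profiles
per stage and independent stages. We prove that deciding which store to charge
first is PSPACE-hard, and PSPACE-complete without losses. This holds for
\emph{every} pair of stores that are worth cycling and differ in duration or
efficiency, once the time step is short enough. Hourly steps suffice for a
4-hour battery beside a 100-hour reservoir, and the objective may be expected
unserved energy. One store, by contrast, is solved with a counting oracle and
has an optimal policy of polynomial size; the pair has no such policy unless
$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. When the merit order has a suitable
intermediate price, we also construct scenario trees with $O(n)$ nodes on which
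the cost-to-go of the pair has at least $2^n$ affine pieces, against $O(n)$ for
one store. The hardness proof uses one merge of slopes to evaluate
exponentially many logic gates.
\end{abstract}

\section{Introduction}

A battery and a reservoir stand at the same node, and the surplus of the
current hour is slightly too small to charge both at full power. The operator
must choose which one has priority. With known future demand this is a small
linear program per hour, chained in time. With random demand it is a convex
dynamic program in two variables, with no integer decision and no network.

Girard~\cite{Girard} gives reasons to hope for an exact solution. For one
store, both the Bellman step and the expectation are ordered merges, so a
single sweep of a scenario tree returns every cost-to-go~\cite[\S5]{Girard}.
For two stores and known demand, the breaklines of the value function take only
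a fixed finite set of directions, whatever the losses and the
horizon~\cite[\S7]{Girard}. That paper joins the two constructions at a single
branching, where it finds a cost quadratic in the number of scenarios, and it
identifies small price catalogues as the favourable regime for the pair. Does
the pair remain manageable when expectation and elimination alternate many
times?

We show that it does not, even with a catalogue of two prices. The reason lies
in the merge. If $h$ and $g$ have one slope each in every interval of a common
family of disjoint intervals, then their infimal convolution lists, interval by
interval,
\[
  \min\{\text{slope of }h,\ \text{slope of }g\},\qquad
  \max\{\text{slope of }h,\ \text{slope of }g\}.
\]
It is a bank of comparators. A single store is only ever merged with an hourly
cost, which has few slopes. Sharing a surplus between two stores merges two
\emph{value functions}, and $n$ coin tosses can give each of them $2^n$ slopes.

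\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Hardness for every fixed heterogeneous pair}
(Theorem~\ref{thm:hard}). Ratings, efficiencies and prices are constants of the
problem. The input is only a demand forecast and the initial levels.
\item \emph{Exponential size on explicit trees} (Theorem~\ref{thm:tree}). This
bound is unconditional and applies to every method that lists the affine pieces
of the cost-to-go.
\item \emph{A way to program the cost-to-go through demand alone}
(Proposition~\ref{prop:compile}), from which both theorems follow.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:model} gives the model and the upper bounds, and
Section~\ref{sec:theorems} states the theorems. Section~\ref{sec:program} turns
forecasts into programs acting on convex functions.
Sections~\ref{sec:gate} and~\ref{sec:fold} write the two programs, and
Section~\ref{sec:conclusion} concludes. The appendices prove the three
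propositions.

\subsection{Related work and positioning}

Table~\ref{tab:position} compares one store with two.

\begin{table}[ht]
\centering\small
\caption{Exact operation under uncertainty. The last entry of the right column
needs an intermediate price in the merit order.}
\label{tab:position}
\begin{tabular}{@{}lll@{}}
\toprule
 & one store (Proposition~\ref{prop:one}) & heterogeneous pair\\
\midrule
independent stages & polynomial time with a \#P oracle & PSPACE-hard\\
optimal policy of polynomial size & always &
  not unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$\\
pieces on a tree with $N$ nodes & $O(N)$ & $2^{\Omega(N)}$ in the worst case\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scheduling heterogeneous stores.}
For a fleet that only discharges, giving priority to the longest remaining
duration minimises unserved energy without any
forecast~\cite{CruiseZachary,Evans}. With recharging and losses, this rule
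competes with priority to the most efficient store. Zachary~\cite{Zachary}
expresses the correct priority through derivatives of a value function, which
he then approximates. Theorem~\ref{thm:hard} shows how hard the exact priority
is to determine.

\paragraph{Complexity of stochastic programs.}
The closest earlier result is that of Halman, Nannicini and Orlin~\cite{HNO}:
operating one store under uncertainty is \#P-hard when buying and selling
prices differ. Two-stage linear programs are also
\#P-hard~\cite{DyerStougie,HKW}, even with a small second
stage~\cite{Buchheim}. Dyer and Stougie~\cite{DyerStougie} prove
PSPACE-hardness for multistage programs whose distributions depend on earlier
decisions, and leave the decision-independent case open. Our instances are
linear programs of the latter kind, with stages of bounded size, two linking
variables and randomness in the right-hand side only. Halman and
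Nannicini~\cite{HN} find another gap between one and two linking variables, for
relative approximation with distributions given by an oracle. We reduce from
quantified subset sum~\cite{Travers}. Haase and Kiefer~\cite{HaaseKiefer} use
it for decision processes with discrete actions and a probability objective; a
convex problem offers neither.

\paragraph{Structure and size of value functions.}
Our upper bounds adapt known ideas: threshold policies for convex inventory
costs~\cite{Karlin}, and discrete convexity in two
variables~\cite{Murota,BKZ}. Exponentially many breakpoints in parametric flows
go back to Zadeh~\cite{Zadeh}; see also~\cite{DisserSkutella}. Doubling a
description by a reflection is familiar from~\cite{BTN}.
Section~\ref{sec:fold} carries out such a doubling with two fixed stores.

\section{The model, and what can be computed}
\label{sec:model}

We use the two-store block of~\cite{Girard}. A \emph{park} consists of two
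stores and a merit order, all with rational data. Store $i$ has power $P_i>0$,
energy $E_i>0$, duration $\tau_i=E_i/P_i$ and efficiency $\eta_i\in(0,1]$.
Raising its level by $x$ draws $L_i(x)=\max\{x,\eta_ix\}$ from the node. The
merit order $\psi:\R\to\R$ is convex and piecewise linear (PWL), with at least
two slopes, all non-negative. Its smallest, second smallest and largest slopes
are $\pi_-<\pi_1\le\pi_+$. Unserved energy is the case $\psi(y)=y^+$. One time
step, called an hour, with net demand $D$ maps a cost-to-go $V$ to
\begin{equation}
(\T_DV)(\ell)=\min_{\substack{|x_i|\le P_i\\ 0\le\ell_i+x_i\le E_i}}
\bigl\{\psi\bigl(D+L_1(x_1)+L_2(x_2)\bigr)+V(\ell+x)\bigr\}.
\label{eq:hour}
\end{equation}
Since $\psi$ is non-decreasing, this is a convex problem, and $\T_D$ preserves
convex PWL functions.

A \emph{profile} $\omega=(D_1,\dots,D_H)$ is a block of
$H=2\lceil\max_i\tau_i\rceil$ rational demands, and
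$\T_\omega=\T_{D_1}\cdots\T_{D_H}$. A \emph{stage} consists of one or two
profiles with rational probabilities; the profile is revealed when the stage
begins. A \emph{forecast} is a finite list of independent stages. Its expected
cost-to-go $Q$ is zero for the empty list, and prepending a stage gives
\[
  Q\ \longmapsto\ \sum_\omega p_\omega\,\T_\omega Q .
\]
In a \emph{scenario tree} every profile has its own continuation and counts as
one node. Numbers are written in binary. For a fixed park we consider two
problems, whose input is a forecast and initial levels $\ell$.
\begin{itemize}
\item \textsc{Priority}: the first stage being deterministic, does some optimal
first action have $x_1=P_1$?
\item \textsc{Value}: given also a rational $\zeta>0$, compute $Q(\ell)$ to
within $\zeta$.
\end{itemize}

\begin{proposition}[One store]
\label{prop:one}
With a single store, every forecast has an optimal policy given by polynomially
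many thresholds of polynomial bit length. These thresholds and the exact
optimal cost are computable in polynomial time with a \#P oracle. On a tree
with $N$ nodes, $Q$ has $O(N)$ pieces.
\end{proposition}

\begin{proposition}[Two stores]
\label{prop:two}
For every fixed park, \textsc{Value} is solvable in polynomial space. It is
also solvable in time polynomial in the input size and $1/\zeta$. If
$\eta_1=\eta_2=1$, then $Q(\ell)$ is exactly computable in polynomial space and
\textsc{Priority} is in PSPACE.
\end{proposition}

Appendix~\ref{app:upper} proves both.

\section{Carrying a pair through repeated expectations}
\label{sec:theorems}

Put $\bar\pi=\min_i\eta_i\pi_+$. The inequality $\pi_-<\bar\pi$ says that both
stores are \emph{worth cycling}: each gains by buying at the lowest price and
selling at the highest.

\begin{definition}[Heterogeneous park]
\label{def:het}
A park is \emph{heterogeneous} if $\pi_-<\bar\pi$, both durations exceed $2$,
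and at least one of the following holds:
\[
\text{(E)}\quad \eta_1<\eta_2;\qquad\qquad
\text{(D)}\quad \tau_1<m_0<\tau_2\ \text{ for some integer }m_0 .
\]
\end{definition}

The 4-hour and 100-hour stores benchmarked in~\cite{Girard} satisfy (D). By a
\emph{formula} we mean a sentence
$\exists z_1\forall z_2\exists z_3\cdots\,\varphi$, where $\varphi$ is a
conjunction of clauses with at most three literals. Deciding its truth is
PSPACE-complete~\cite{SM}.

\begin{theorem}[Hardness of a fixed pair]
\label{thm:hard}
Fix a heterogeneous park. There are forecasts $\mathcal F_n$, computable in
time polynomial in $n$ and with a deterministic first stage, with the following
property. From a formula on $n$ variables one can compute, in polynomial time,
initial levels at which the optimal first action for $\mathcal F_n$ is unique,
and has $x_1=P_1$ exactly when the formula is true. Furthermore:
\begin{enumerate}
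\item[(a)] \textsc{Priority} is PSPACE-hard, and PSPACE-complete if
$\eta_1=\eta_2=1$;
\item[(b)] \textsc{Value} is PSPACE-hard under polynomial-time Turing
reductions;
\item[(c)] unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no Boolean
circuits of size polynomial in $n$ and in the bit length of the levels compute
an optimal first action for $\mathcal F_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Size on a scenario tree]
\label{thm:tree}
Fix a heterogeneous park with $\pi_1<\bar\pi$. For every $n$ there is a
scenario tree with $O(n)$ nodes, and data of bit length polynomial in $n$,
whose expected cost-to-go has at least $2^n$ affine pieces.
\end{theorem}

For lossless stores, $\pi_1<\bar\pi$ means that $\psi$ has at least three
slopes.

\begin{remark}[Which pairs are covered]
Shortening the time step multiplies both durations by the same factor. Hence
two stores that are worth cycling and differ in duration or efficiency form,
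suitably numbered, a heterogeneous park at every fine enough resolution. If
they agree in both and start at the same fraction of capacity, they act as one
store~\cite[\S2]{Zachary}, and Proposition~\ref{prop:one} applies.
\end{remark}

\section{Programming the cost-to-go through demand}
\label{sec:program}

The constructions take place in a small window beside one point $\ell^\circ$ of
the level box. Local coordinates are $w=(w_1,w_2)=(u,v)$, windows are
$\Omega_R=[-R,0]\times[-R,R]$, and $\doteq$ denotes equality up to an additive
constant. For a convex PWL function $W:\R^2\to\R$ and $\beta\ge0$, put
\[
  (A_\beta W)(w)=\min\{W(w-\xi):\ \xi\ge0,\ \xi_1+\xi_2=\beta\}.
\]
This is the best way to share a charging shortfall $\beta$ between the stores.
An \emph{instruction} replaces $W$ by one of the following convex PWL
functions. Parameters are rational, with $\beta,\beta'\ge0$ and
$i\in\{1,2\}$.
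\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
(I1) & tilt & $W(w)+\langle\gamma,w\rangle$\\
(I2) & kink & $W(w)+a\,(w_i-c)^+$, with $a>0$, and $c\le0$ if $i=1$\\
(I3) & average & $\frac12W(w-\beta e_i)+\frac12W(w-\beta'e_i)$\\
(I4) & merge & $W(u,v)+(A_\beta W)(0,v)$\\
\midrule
(I5) & share & $(A_\beta W)(w)$\\
(I6) & reset & $W(0,v)$\\
(I7) & lower & $\min_{0\le t\le\beta}W(w-te_i)$\\
(I8) & add & $W(w)+W'(w)$, with $W'$ the output of another tree program\\
\bottomrule
\end{tabular}
\end{center}
Programs start from $W=0$. A \emph{stage program} uses (I1)--(I4). A \emph{tree
program} uses (I1), (I2) and (I5)--(I8), and its length includes that of the
programs it adds.

\begin{proposition}[Compilation]
\label{prop:compile}
For a heterogeneous park there are levels $\ell^\circ$ and a price $\bar s$
with the following properties.
\begin{enumerate}
\item[(i)] Given a stage program of length $k$ with output $W$, and an integer
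$R\ge3$, one can compute in polynomial time a forecast with $O(k)$ stages and
rationals $\eps,\lambda>0$ such that
\begin{equation}
Q(\ell^\circ+\eps w)\doteq\eps\bigl(\lambda W(w)-\bar s\,(u+v)\bigr),
\qquad w\in\Omega_R .
\label{eq:display}
\end{equation}
\item[(ii)] One can also compute a deterministic stage to prepend to this
forecast, with the following effect. If $w\in\Omega_{R-2}$ and the minimum
defining $(A_1W)(w)$ is attained at a single $\xi$, then the unique optimal
first action from $\ell^\circ+\eps w$ is $(P_1,P_2)-\eps\xi$.
\item[(iii)] If $\pi_1<\bar\pi$, then (i) holds for tree programs, with a tree
of $O(k)$ nodes in place of the forecast.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:compile}, rests on two observations. First, an
extreme surplus or deficit forces the actions of both stores. Sequences of such
hours can erase the level of store~1 and keep that of store~2, or erase both
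and leave a known linear cost. Second, mixing in these linear costs moves the
two water values (the marginal values of stored energy) anywhere inside a fixed
polygon. Heterogeneity puts part of the diagonal in the \emph{interior} of that
polygon. The two water values can then be made equal to leading order, so that
the priority between the stores is decided by the small term $\lambda W$.

\section{The ordered merge as a logic gate}
\label{sec:gate}

\subsection{A subtraction game}

We recall the reduction to quantified subset sum, in a form where the moves
depend only on $n$. List all clauses of at most three literals on $n$ variables
as $C_0,\dots,C_{d-1}$, so $d=O(n^3)$. Two players subtract numbers from a
target, and the existential player wins if the result is zero. For
$i=1,\dots,n$, the owner of $z_i$ subtracts either $\sum_{C_t\ni z_i}10^t$ or
$\sum_{C_t\ni\neg z_i}10^t$. Then, three times for each $t$, the existential
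player subtracts $0$ or $10^t$. Digit $t$ of the target is $4$ if $C_t$ occurs
in $\varphi$, and $3$ otherwise.

The amounts subtracted total at most $6$ in each digit, so there are no
carries. A digit $3$ can always be completed, and a digit $4$ exactly when its
clause has a true literal. Thus the existential player wins if and only if the
formula is true.

Number the $K=n+3d$ moves from last to first, and let $a_k,a_k'$ be the options
at move $k$. Let $b^k_j=1$ if the existential player wins from target $j$ with
$k$ moves left, and $b^k_j=0$ otherwise. Then $b^0_j=\mathbf 1_{j=0}$ and,
writing $\bar b_j=\frac12(b^{k-1}_{j-a_k}+b^{k-1}_{j-a'_k})$,
\begin{equation}
b^k_j=\begin{cases}
\min\{2\bar b_j,\,1\}&\text{at an existential move},\\
\max\{2\bar b_j-1,\,0\}&\text{at a universal move}.
\end{cases}
\label{eq:game}
\end{equation}
Let $M$ be the least power of two above $10^d$, and put
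\[
J_k=\Bigl\{j\in\Z:\ \sum_{i\le k}\max\{a_i,a_i'\}-M<j<M\Bigr\}.
\]
If $j\in J_k$ then $j-a_k,\,j-a_k'\in J_{k-1}$. The sum above is less than
$10^d$, so the target of every formula lies in $J_K$.

\subsection{Writing a word in the slopes}

\begin{definition}[Stored word]
\label{def:store}
Let $J\subseteq J_0$ and $b\in[0,1]^J$. A convex PWL function $g:\R\to\R$
\emph{stores} $b$ on $J$, with integer origin $o\ge0$, integer period $\nu\ge1$
and amplitude $\delta\in(0,1]$, if for every $j\in J$, with $v_j=o+j\nu$,
\[
\partial g(v_j)\supseteq[\,j,\ j+\delta b_j\,],\qquad
\partial g(v_j+1)\supseteq[\,j+\delta b_j,\ j+\delta\,].
\]
\end{definition}

In particular $g$ has slope $j+\delta b_j$ on $[v_j,v_j+1]$. The program keeps
$W$ in the form $h(u)+g(v)$, where $g$ stores the current word and $h$ is a
fixed ruler. It first builds
\begin{align*}
h(u)&=\sum_{c=1-2M}^{0}(u-c)^+-Mu,\\
g_0(v)&=\sum_{c=1-M}^{0}(v-c)^++\sum_{c=2}^{M+1}(v-c)^++v^+-Mv .
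\end{align*}
This takes $O(\log M)$ instructions. Add the kink $2M(u-1+2M)^+$ and average in
$u$ with the shifts $(0,1),(0,2),(0,4),\dots,(0,M)$. Add the kink
$2M(v-1+M)^+$ and average in $v$ with $(0,1),(0,2),(0,4),\dots,(0,M/2)$, then
with $(0,M+1)$. Finally add $v^+$ and $-M(u+v)$.

For $|j|\le M$, the slope of $g_0$ on $[j,j+1]$ is $j+\mathbf 1_{j=0}$. So
$g_0$ stores $b^0$ on $J_0$ with $o=0$ and $\nu=\delta=1$. With $u_j=j-M$, the
slope of $h$ on $[u_j,u_j+1]$ is $j$ for $|j|\le M$. The tilted ruler
$h_\delta(u)=h(u)+\delta u/2$ therefore satisfies, for $j\in J_0$,
\begin{equation}
\partial h_\delta(u_j)\supseteq[\,j,\ j+\tfrac\delta2\,],\qquad
\partial h_\delta(u_j+1)\supseteq[\,j+\tfrac\delta2,\ j+\delta\,].
\label{eq:ruler}
\end{equation}
Along with $g$ we keep an integer $Z\ge0$ and a rational $\sigma$ such that $g$
has slope $\sigma$ on $[Z,\infty)$. Initially $Z=\sigma=M+1$.

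\begin{lemma}[One move]
\label{lem:gate}
Suppose $g$ stores $b^{k-1}$ on $J_{k-1}$ with period $\nu$ and amplitude
$\delta$. A bounded number of instructions (I1), (I3), (I4), computable from
$o,\nu,\delta,Z,\sigma,M$ and the move, turn $h+g$ into $h+\hat g$, where
$\hat g$ stores $b^k$ on $J_k$ with period $\nu+1$ and amplitude $\delta/2$.
\end{lemma}

\begin{proof}
\emph{Averaging.} By (I3) and (I1), replace $g$ by
\[
\tfrac12g(v-a_k\nu)+\tfrac12g(v-a_k'\nu)+\tfrac12(a_k+a_k')\,v .
\]
Adding the inclusions of Definition~\ref{def:store} shows that this function
stores $\bar b$ on $J_k$, with the same $o,\nu,\delta$. Increase $Z$ by
$\nu\max\{a_k,a_k'\}$ and $\sigma$ by $(a_k+a_k')/2$, and keep the names
$g,Z,\sigma$.

\emph{Comparing.} Tilt $h$ to $h_\delta$, apply (I4) with $\beta=Z+M(\nu+2)$,
and tilt back. The result is $h(u)+g(v)+F(v)$, where
\[
F(v)=\min_{-\beta\le u\le0}\{h_\delta(u)+g(v-\beta-u)\}.
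\]
For $u\in[-\beta,0]$, adding two subgradient inequalities gives
\begin{equation}
\partial F(u+v+\beta)\supseteq\partial h_\delta(u)\cap\partial g(v).
\label{eq:incl}
\end{equation}
Fix $j\in J_k$. Both $u_j$ and $u_j+1$ lie in $[-\beta,0]$. Put
\[
y_j=u_j+v_j+\beta=(o+\beta-M)+j(\nu+1),
\]
and let $\theta^-\le\theta^+$ be the two numbers $j+\delta\bar b_j$ and
$j+\delta/2$, sorted. Apply \eqref{eq:incl} at the four points of
$\{u_j,u_j+1\}\times\{v_j,v_j+1\}$ and use \eqref{eq:ruler}. This yields
\[
\partial F(y_j)\supseteq[j,\theta^-],\qquad
\partial F(y_j+1)\supseteq[\theta^-,\theta^+],\qquad
\partial F(y_j+2)\supseteq[\theta^+,j+\delta].
\]
Moreover
\[
\theta^-=j+\tfrac\delta2\min\{2\bar b_j,1\},\qquad
\theta^+-\tfrac\delta2=j+\tfrac\delta2\max\{2\bar b_j-1,0\}.
\]
By the first two inclusions, $F$ stores the existential word of
\eqref{eq:game} with origin $o+\beta-M$. By the last two, $F(v)-\delta v/2$
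stores the universal word with origin $o+\beta-M+1$. In both cases the period
is $\nu+1$ and the amplitude is $\delta/2$.

\emph{Discarding the old word.} Since $j>-M$, our choice of $\beta$ gives
$y_j>Z$. So $g$ has slope $\sigma$ near all the points just used, and
$\hat g=g+F-\sigma v$ has the same subdifferentials there as $F$. At a
universal move subtract $\delta v/2$ as well. Finally, $F$ has slope $\sigma$
on $[Z+\beta,\infty)$. The new value of $Z$ is thus $Z+\beta$, and the new last
slope is $\sigma$ or $\sigma-\delta/2$.
\end{proof}

\subsection{Reading the answer}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gate} for $k=1,\dots,K$, then tilt once more to obtain
$W=h_\delta(u)+g(v)$. Here $g$ stores $b^K$ on $J_K$, with $\nu=K+1$ and
$\delta=2^{-K}$. Each move replaces $Z$ by at most $2Z+O(MK)$, so all
parameters have bit length polynomial in $n$. The program depends only on $n$.
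Compile it with $R=o+M(K+3)+3$, and let $\mathcal F_n$ be the forecast of
Proposition~\ref{prop:compile}(ii).

Given a formula with target $j$, start from $\ell^\circ+\eps w$, where
$w=(u_j+1,v_j+1)\in\Omega_{R-2}$. For $\xi\ge0$ with $\xi_1+\xi_2=1$,
\[
W(w-\xi)=W(w)-j-\delta\bigl(\tfrac12\xi_1+b^K_j\,\xi_2\bigr).
\]
The unique minimiser is $\xi=(0,1)$ if $b^K_j=1$, and $\xi=(1,0)$ if $b^K_j=0$.
So the optimal first action is unique, and $x_1=P_1$ exactly when the formula
is true. With Proposition~\ref{prop:two} this proves (a). Circuits as in (c)
would decide all formulas on $n$ variables in polynomial size, which proves
(c).

For (b), use the forecast of Proposition~\ref{prop:compile}(i). By
\eqref{eq:display}, its costs at $w=(0,v_j+1)$ and $w=(0,v_j)$ differ by
$\eps\bigl(\lambda j+\lambda\delta b_j^K-\bar s\bigr)$. Two calls to
\textsc{Value} with $\zeta=\eps\lambda\delta/5$ determine $b^K_j$.
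\end{proof}

\section{Folding the value function on a scenario tree}
\label{sec:fold}

Instructions (I3) and (I4) use their continuation twice, so each would double
the size of an explicit tree. The next construction uses its continuation once
and still doubles the number of pieces.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Absolute values $|w_i-c|$ are available, up to constants, from (I1) and (I2).
Suppose $W=f(v)$, with all slopes of $f$ in $(-\Lambda,\Lambda)$, and let
$m>0$. Add $\Lambda|u+m|$ and apply $A_m$. On the strip $-m\le u\le0$ the
result is
\begin{equation}
\min_{0\le t\le m}\{f(v-m+t)+\Lambda|u+m-t|\}=f(u+v).
\label{eq:pour}
\end{equation}
Next add $\Lambda|v-m|$ and lower $v$ with $\beta=m$. On the strip, for
$v\le2m$, this gives
\[
f\bigl(u+\min\{v,m\}\bigr)+\Lambda(m-v)^+ .
\]
A separate program of bounded length outputs a function equal to
$\Lambda|u+v-m|$ on the strip: apply \eqref{eq:pour} to $\Lambda|v-m|$, with
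$2\Lambda$ as penalty weight. Add that function, lower $u$ with $\beta=m$, and
reset. The output is a function $\hat f(v)$, and for $0\le v\le2m$,
\begin{align*}
\hat f(v)&\doteq\Lambda(m-v)^++\min_{0\le t\le m}
 \bigl\{f(\min\{v,m\}-t)+\Lambda|v-m-t|\bigr\}\\
&=f\bigl(m-|v-m|\bigr)+2\Lambda(m-v)^+,
\end{align*}
the minimum being attained at $t=(v-m)^+$.

Each kink $c\in(0,m)$ of $f$ gives kinks of $\hat f$ at $c$ and $2m-c$. There
is another at $m$, where the slope jumps by $2\Lambda-2f'(m^-)>0$. So $\hat f$
has twice as many pieces on $[0,2m]$ as $f$ has on $[0,m]$.

Start from $f=0$ and $m=1$, and repeat $n$ times, doubling $m$ each time. A
round has bounded length and multiplies the slope bound by a constant.
Proposition~\ref{prop:compile}(iii), with $R=2^n+3$, gives a tree with $O(n)$
nodes whose cost-to-go has $2^n$ pieces along one segment.
\end{proof}

\section{Discussion and conclusion}
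\label{sec:conclusion}

Under uncertainty the second store changes the complexity of exact operation,
unless $\mathrm{PSPACE}=\mathrm{P}^{\#\mathrm{P}}$. This happens although the
geometry stays simple. For lossless stores every edge of the cost-to-go is
still parallel to $e_1$, $e_2$ or $e_1-e_2$ (Appendix~\ref{app:upper}), and
within its window the function built in Section~\ref{sec:gate} is even a sum of
two functions of one variable. The computation is carried by the number of
edges and the sizes of the slope jumps.

The results concern exactness. The cost differences in our instances are
exponentially small, and Proposition~\ref{prop:two} shows that
inverse-polynomial accuracy is attainable in polynomial time; see
also~\cite{Leclere} for cut-based methods. Likewise, the trees of
Theorem~\ref{thm:tree} give linear programs of polynomial size, so a single
value is easy to obtain there, while the list of pieces is exponentially long.

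Three questions remain. Our stages are independent, but the hours within a
stage are not, and we do not know whether hardness persists with independent
hours. We do not know whether Theorem~\ref{thm:tree} holds with only two
prices. And with losses we have placed \textsc{Value}, but not
\textsc{Priority}, in polynomial space.

\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Rescale energy so that $P$, $E$, the initial level and the breakpoints of all
hourly costs $x\mapsto\psi(D+L(x))$ are integers. Sums, restrictions and
infimal convolutions then keep all breakpoints integral.

Consider one hour of one profile, with continuation $V$. Let its cost have
slope $p_k$ on $[x_{k-1},x_k]$, where $-P=x_0<\dots<x_r=P$. Let $S_k$ be the
least minimiser of $p_ky+V(y)$ on $[0,E]$. These integers are non-increasing in
$k$. For a next level $y\in[\ell+x_{k-1},\ell+x_k)$ with $0\le y<E$, the right
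derivative of the objective is negative exactly when $y<S_k$. Hence an optimal
next level is
\[
\max\Bigl\{\ell-P,\ \max_k\min\{\ell+x_k,\,S_k\}\Bigr\}.
\]

Compute the thresholds backwards in time. Once the later ones are known, $V(y)$
at an integer $y$ is the expected cost of a policy that can be simulated in
polynomial time. Represent each draw by a uniform integer, clear denominators,
and add a constant to make the cost non-negative. The expectation is then one
\#P query, and bisection on $V(y+1)-V(y)$ finds each $S_k$. A last query gives
the optimal cost.

On a tree, an hour adds at most $r$ pieces, with $r$ bounded in terms of the
park, and an expectation takes the union of the breakpoints. This gives $O(N)$
pieces.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $T$ be the number of hours. By Lemma~\ref{lem:regular}(a) below, every
cost-to-go is $\pi_+$-Lipschitz in each coordinate. Take a grid $\Z^2/G$
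containing $(P_1,P_2)$ and $(E_1,E_2)$, round the initial state to it, and
allow only grid actions. At a grid state the feasible actions form a box with
grid corners, so rounding an optimal action loses at most $4\pi_+/G$. The total
error is at most $4\pi_+(T+1)/G$, and $G=O(1+T/\zeta)$ suffices. All values of
the grid recursion have a common denominator of polynomial bit length.
Depth-first evaluation uses polynomial space, and tabulation takes time
polynomial in the input size and $G$.

Now let $\eta_1=\eta_2=1$. Rescale so that ratings, initial levels, demands and
the kinks of $\psi$ are integers. The lines on which $\ell_1$, $\ell_2$ or
$\ell_1+\ell_2$ is an integer triangulate the plane. Call \emph{tile} a
non-empty compact convex union of faces of this triangulation. Equivalently, a
tile is a possibly degenerate polygon with integer vertices and edges parallel
to $e_1$, $e_2$ or $e_1-e_2$. By the first description tiles are closed under
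non-empty intersection. By the second they are closed under Minkowski sum and
under $x\mapsto-x$.

Call a convex PWL function $f$ with compact domain \emph{tiled} if
$\arg\min(f-\langle s,\cdot\rangle)$ is a tile for every $s$. For a sum of two
polyhedral functions, each such set is an intersection of such sets of the
summands, by the subdifferential sum rule. For an infimal convolution it is
their Minkowski sum, as in~\cite[Appendix~B]{Girard}. The indicator of the
level box is tiled, and so is $\psi(D+x_1+x_2)$ restricted to the power box. By
induction every cost-to-go is tiled, and at an integer state the optimal
actions in \eqref{eq:hour} form a tile.

The recursion restricted to integer actions is therefore exact. If the tile of
optimal first actions meets the side $x_1=P_1$ of the power box, it has a
vertex there, which is integral. Depth-first evaluation thus computes $Q(\ell)$
and decides \textsc{Priority} in polynomial space.
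\end{proof}

\section{From programs to demand profiles}
\label{app:compile}

This appendix proves Proposition~\ref{prop:compile}. The \emph{water values} of
a convex PWL function $V$ are the slopes $-\partial_iV$. Call $V$
\emph{regular} if $\pi_-\le-\partial_iV\le\eta_i\pi_+$ on the level box, for
$i=1,2$. Write $P=(P_1,P_2)$, and let $y_-\le y_+$ be the first and last kinks
of $\psi$. We name three kinds of hour by their demands:
\[
\up:\ y_--P_1-P_2,\qquad
\up_\beta:\ y_--P_1-P_2+\beta,\qquad
\dn:\ y_++P_1+P_2 .
\]
Whatever the action, the price is $\pi_-$ in an hour $\up$ and $\pi_+$ in an
hour $\dn$. Words in these symbols are read forward in time.

\begin{lemma}[Forced hours]
\label{lem:regular}
(a) For any park and any $\underline s\in[0,\pi_-]$, the bounds
$\underline s\le-\partial_iV\le\eta_i\pi_+$ are preserved by every $\T_D$ and
by expectations.

(b) Before a regular $V$, it is optimal to charge both stores as much as
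possible in an hour $\up$, and to discharge both as much as possible in an hour
$\dn$. The latter needs only the upper bounds.
\end{lemma}

\begin{proof}
(a) Expectations are clear. Let $\ell'=\ell+te_i$ with $t>0$. Given an optimal
$x$ at $\ell$, use $x-re_i$ at $\ell'$, where
$r=(\ell_i'+x_i-E_i)^+\le t$. If $r>0$, the new action is $E_i-\ell'_i\ge0$, so
it is feasible and the load falls by $r$. The final level rises by $t-r$. The
cost falls by at least $\pi_-r+\underline s(t-r)\ge\underline s\,t$.

Given an optimal $x$ at $\ell'$, use $x+re_i$ at $\ell$, where
$r=(-\ell_i-x_i)^+\le t$. If $r>0$, the new action is $-\ell_i\le0$, so it is
feasible and the load rises by $\eta_ir$. The final level falls by $t-r$. The
cost rises by at most $\eta_i\pi_+t$.

(b) The slopes of $\pi_-L_i$ are at most $\pi_-$, and those of $\pi_+L_i$ are
at least $\eta_i\pi_+$. So the objective of \eqref{eq:hour} is non-increasing
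in each $x_i$ in an hour $\up$, and non-decreasing in an hour $\dn$.
\end{proof}

\paragraph{The window.}
From now on the park is heterogeneous. Take $\ell_1^\circ=P_1$, a rational
$\ell_2^\circ$ slightly above $P_2$, and then a small rational $\rho>0$. By
Definition~\ref{def:het} we can arrange that every
$\ell\in\ell^\circ+\Omega_\rho$ satisfies
\begin{equation}
0<\ell_1\le P_1,\qquad P_2<\ell_2<2P_2,\qquad \ell_i+P_i<E_i,
\label{eq:window}
\end{equation}
and, in case (D), also
\begin{equation}
\ell_1+(m_0-1)P_1>E_1,\qquad \ell_2+(m_0-1)P_2<E_2 .
\label{eq:windowD}
\end{equation}
We require too that $2\rho<\min_iP_i$ and that $\psi$ has no kink in
$(y_-,y_-+\rho]$. One more condition on $\rho$, depending only on the park,
appears in the next proof.

\begin{lemma}[Neutral, linear and kinked profiles]
\label{lem:profiles}
Let $V$ be regular. The following hold at $\ell=\ell^\circ+w$, as functions of
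$w\in\Omega_\rho$.
\begin{enumerate}
\item[(a)] $\T_{\up\dn}V\doteq V$.
\item[(b)] There is a set $\Sigma$ of at most four vectors, and for each
$s\in\Sigma$ a profile with $\T_\omega V\doteq-\langle s,w\rangle$. The
interior of $\Gamma=\operatorname{conv}\Sigma$ contains $(\pi,\pi)$ whenever
$\pi_-<\pi<\bar\pi$.
\item[(c)] There are constants $\mu_i>0$ and vectors $s^{(i)}$ such that, for
each rational $c$ with $ce_i\in\Omega_\rho$, an explicit profile gives
$\T_\omega V\doteq\mu_i(w_i-c)^+-\langle s^{(i)},w\rangle$.
\end{enumerate}
The profiles, vectors and constants $\mu_i$ do not depend on $V$.
\end{lemma}

\begin{proof}
All continuations are regular by Lemma~\ref{lem:regular}(a), so
Lemma~\ref{lem:regular}(b) applies in every hour $\up$ or $\dn$.

(a) By \eqref{eq:window} the state moves to $\ell+P$ and back, at a fixed cost.

(b) Each profile below ends with both stores full or both empty. Adding the
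hourly costs gives the stated vector; the last line uses \eqref{eq:windowD}.
\[
\begin{array}{ll}
\up^H & s=(\pi_-,\ \pi_-),\\
\dn^H & s=(\eta_1\pi_+,\ \eta_2\pi_+),\\
\dn\,\up^{H-1} & s=(\eta_1\pi_+,\ \pi_-),\\
\up^{m_0-1}\dn^{H-m_0+1}\quad & s=(\pi_-,\ \eta_2\pi_+),\quad
\text{in case (D) only.}
\end{array}
\]
In case (D), $\Gamma$ is the rectangle $\prod_i[\pi_-,\eta_i\pi_+]$. In case
(E), the first three vectors span a triangle. Its sides at $(\pi_-,\pi_-)$ have
slopes $0$ and $(\eta_2\pi_+-\pi_-)/(\eta_1\pi_+-\pi_-)>1$, and its third side
lies on $s_1=\bar\pi$. The claim follows in both cases.

(c) Use the profile $(D,\up^{H-1})$ for $i=1$ and $(\dn,D,\up^{H-2})$ for
$i=2$. The closing hours fill both stores, so the continuation after hour $D$
is $-\pi_-(\ell_1+\ell_2)$ plus a constant. In hour $D$ the action $x_i$ ranges
over $[-z,P_i]$, where $z=\ell_1$ for $i=1$ and $z=\ell_2-P_2$ for $i=2$.

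Eliminate the other store. For $i=1$, its action ranges over $[-P_2,P_2]$, and
we put
\[
\tilde\psi(y)=\min_{|x_2|\le P_2}\{\psi(y+L_2(x_2))-\pi_-x_2\}.
\]
For $i=2$, store 1 is empty and gains nothing by charging at a price of at
least $\pi_-$, and we put $\tilde\psi=\psi$. In both cases $\tilde\psi$ is
convex PWL with extreme slopes $\pi_\pm$. Up to a fixed linear function of $w$
and a constant, the value of the profile is
\[
\min_{-z\le x\le P_i}\chi(x),\qquad \chi(x)=\tilde\psi(D+L_i(x))-\pi_-x .
\]
Let $\tilde y$ be the last kink of $\tilde\psi$, and $\tilde\pi<\pi_+$ the
slope before it. Take $\rho$ small enough that this slope holds on
$[\tilde y-2\rho,\tilde y]$. Let $z_c$ be the value of $z$ at $w_i=c$, and set
$D=\tilde y+\eta_iz_c$. The convex function $\chi$ has slope
$\eta_i\pi_+-\pi_->0$ just right of $-z_c$, and slope $\eta_i\tilde\pi-\pi_-$
on $[-z_c-2\rho,-z_c]$. As a function of $z$, the minimum therefore has slope
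$-(\eta_i\pi_+-\pi_-)$ for $z<z_c$ and $-(\eta_i\tilde\pi-\pi_-)^+$ for
$z>z_c$. The jump is
$\mu_i=\eta_i\pi_+-\max\{\eta_i\tilde\pi,\pi_-\}>0$.
\end{proof}

\begin{lemma}[A short surplus]
\label{lem:short}
Let $\beta\ge0$, $r>0$ and $r+\beta<r'\le\rho$. Let $V$ be regular, with
$V(\ell^\circ+w)\doteq Y(w)$ on $\Omega_{r'}$ for a convex $Y:\R^2\to\R$. Put
$\phi(t)=\max\{\pi_-t,\pi_1t\}$, and suppose that for every $w$ the minimum
\begin{equation}
\Phi(w)=\min_{\xi\ge0}\{\phi(\beta-\xi_1-\xi_2)+Y(w-\xi)\}
\label{eq:Phi}
\end{equation}
is attained with $\xi_1+\xi_2\le\beta$. Then, for $w\in\Omega_r$,
\[
(\T_{\up_\beta\dn}V)(\ell^\circ+w)\doteq\Phi(w),\qquad
(\T_{\dn\up_\beta}V)(\ell^\circ+w)\doteq\Phi(0,v)-\eta_1\pi_+u .
\]
If \eqref{eq:Phi} has a unique minimiser $\xi$, then $P-\xi$ is the unique
optimal first action in $\up_\beta\dn$.
\end{lemma}

\begin{proof}
Write the action of the hour $\up_\beta$ as $P-\xi$, with $\xi\ge0$. Let
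$\xi^*$ minimise \eqref{eq:Phi}, with $\xi_1^*+\xi_2^*\le\beta$. For $\xi\ge0$
near $\xi^*$ the action is feasible, both stores charge, and
$w-\xi\in\Omega_{r'}$. The hour then costs
$\psi(y_-)+\phi(\beta-\xi_1-\xi_2)$, and the next hour $\dn$ leads to
$\ell^\circ+w-\xi$ at a fixed cost. So near $\xi^*$ the true objective equals
that of \eqref{eq:Phi}, up to a constant independent of $w$. The true objective
is convex, so its local minimiser $\xi^*$ is global, and is unique if it is
strict.

In $\dn\up_\beta$, the first hour leads to $(0,\ell_2-P_2)$ at cost
$-\eta_1\pi_+u$ plus a constant. The action $P-\xi$ then leads to
$\ell^\circ+(0,v)-\xi$, and the same argument applies.
\end{proof}

Two-hour words are extended to length $H$ by appending pairs $\up\dn$, which is
harmless by Lemma~\ref{lem:profiles}(a). We call $(\up\dn)^{H/2}$ the
\emph{neutral} profile.

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
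Fix a rational $\bar s$ with $\pi_-<\bar s<\min\{\pi_1,\bar\pi\}$. By
Lemma~\ref{lem:profiles}(b) there is a rational $\kappa>0$ with
\[
[\bar s-2\kappa,\bar s+2\kappa]^2\subset
\operatorname{int}\Gamma\cap(\pi_-,\pi_1)^2 .
\]
If $\pi_1<\bar\pi$, we also require
$[\pi_1-2\kappa,\pi_1+2\kappa]^2\subset\operatorname{int}\Gamma$. Let $R_0$ be
$R$ plus the sum of $1+|c|+\beta+\beta'$ over all instructions, absent
parameters counting as zero. Put $\eps=\rho/R_0$. Say that $Q$ \emph{displays}
$W$ with radius $r\le R_0$, gain $\lambda>0$ and bias $s$ if $Q$ is regular and
\[
Q(\ell^\circ+\eps w)\doteq\eps\bigl(\lambda W(w)-\langle s,w\rangle\bigr),
\qquad w\in\Omega_r .
\]

We build the forecast backwards. Its last stage is $\dn^H$. The terminal value
$0$ satisfies the upper bounds of Lemma~\ref{lem:regular}, so this stage gives
$Q\doteq-\sum_i\eta_i\pi_+\ell_i$. This function is regular, and displays $W=0$
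with radius $R_0$ and gain $1$. All earlier cost-to-go functions are then
regular.

\emph{Re-centring.} Suppose $Q$ displays $W$ with gain $\lambda$ and bias $s$,
and let $s^*\in\operatorname{int}\Gamma$. There is a constant $c_0\in(0,1)$,
depending only on $s^*$ and $\Gamma$, such that $(s^*-qs)/(1-q)\in\Gamma$
whenever $0<q\le c_0/(1+\|s\|_\infty)$. For such a rational $q$, write
\[
s^*=qs+\sum_t q_ts^t,\qquad s^t\in\Sigma,\quad q_t\ge0,\quad q+\sum_tq_t=1 .
\]
For $t=1,\dots,|\Sigma|$, prepend a stage that draws the linear profile of
$s^t$ with probability $q_t/(q+q_1+\dots+q_t)$, and the neutral profile
otherwise. The result displays $W$ with the same radius, gain $q\lambda$ and
bias $s^*$.

Let $\Lambda\ge1$ bound the partial derivatives of the current $W$ in absolute
value. Before each instruction, and at the end, we re-centre so that the new
gain is the largest available power of two with $\lambda\Lambda<\kappa$. The
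water values of $\lambda W-\langle s^*,\cdot\rangle$ then differ from $s^*_i$
by less than $\kappa$. The target is $s^*=(\bar s,\bar s)$ unless stated
otherwise.

\emph{Instructions (I1)--(I4).} We apply Lemma~\ref{lem:short} with all lengths
multiplied by $\eps$; this commutes with \eqref{eq:Phi} because $\phi$ is
positively homogeneous. Suppose all water values of $Y$ lie in
$(\pi_-,\pi_1)$. The objective of \eqref{eq:Phi} then strictly decreases in
each $\xi_i$ while $\xi_1+\xi_2<\beta$, and strictly increases once
$\xi_1+\xi_2>\beta$. So every minimiser has $\xi_1+\xi_2=\beta$, and
$\Phi=A_\beta Y$. With bias $(\bar s,\bar s)$ this gives
\begin{equation}
\Phi\doteq\lambda A_\beta W-\bar s\,(u+v).
\label{eq:share}
\end{equation}
\begin{itemize}
\item[(I1)] No stage is needed: replace the bias $s$ by $s+\lambda\gamma$.
\item[(I2)] Draw the kinked profile at $\eps c$ with probability
$p=\lambda a/(\lambda a+\mu_i)$, and the neutral one otherwise. The new gain is
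$(1-p)\lambda$.
\item[(I3)] Re-centre to bias $\bar s-\kappa$ for store $i$ and $\bar s+\kappa$
for the other. Store $i$ has the smaller water value everywhere, so it bears
the whole shortfall: $A_\beta Y(w)=Y(w-\beta e_i)$. Draw $\up_{\eps\beta}\dn$
or $\up_{\eps\beta'}\dn$ with probability $\frac12$ each.
\item[(I4)] Draw $\dn\up_{\eps\beta}$ or the neutral profile with probability
$\frac12$ each. By \eqref{eq:share} this displays $W+(A_\beta W)(0,v)$ with
gain $\lambda/2$.
\end{itemize}
In each case the new bias is explicit, and the radius falls by at most
$1+\beta+\beta'$. The final radius is thus at least $R$.

An instruction at most doubles $\Lambda$ or adds to it the size of a parameter,
so $\log\Lambda$ is polynomially bounded. Each re-centring resets the bias to
one of finitely many constants and the gain to a power of two, whose exponent
changes by a polynomially bounded amount from one instruction to the next. All
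probabilities and demands therefore have polynomial bit length and are
computable in polynomial time. This proves (i).

For (ii), prepend $\up_\eps\dn$. The minimisers in \eqref{eq:Phi} are those
defining $(A_1W)(w)$, so the last statement of Lemma~\ref{lem:short} applies.

\emph{Instructions (I5)--(I8).}
\begin{itemize}
\item[(I5)] Use the single profile $\up_{\eps\beta}\dn$ and \eqref{eq:share}.
\item[(I6)] Use the single profile $\dn\up_0$.
\item[(I7)] Re-centre to bias $\pi_1$ for store $i$ and $\pi_1+\kappa$ for the
other, and use $\up_{\eps\beta}\dn$. The other store has water value above
$\pi_1$, so its component of $\xi$ in \eqref{eq:Phi} is zero. Store $i$ has
water value above $\pi_-$, so $\xi=te_i$ with $t\le\beta$. For such $t$ the
objective is $\pi_1\beta-\langle s^*,w\rangle+\lambda W(w-te_i)$, as required.
\item[(I8)] Re-centre the two trees to a common gain, and place them below two
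neutral profiles of probability $\frac12$. The radius is the smaller of the two
radii.
\end{itemize}
It remains to count nodes. Up to a constant, the value of a linear or kinked
profile does not depend on its regular continuation, so in a tree it may be
followed by the single leaf $\dn^H$. Every re-centring and every instruction of
a tree program then uses each previous tree once and adds a bounded number of
nodes. The bounds on radius and bit length are as before. This proves (iii).
\end{proof}

\begin{remark}[Foresight within a stage is not needed]
Any surplus larger than that of $\up$ forces the same action. Lengthen the
stages to $H+2$ hours, and begin the two profiles of each random stage with
pairs $\up\dn$ whose surpluses differ. The first demand of a stage then
identifies its profile. Theorem~\ref{thm:hard} therefore also holds for an
operator who observes only present and past demand.
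\end{remark}

\end{document}
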